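# Testing Causal Models beyond Conditional Independence: Listing and Detecting Verma Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal model with hidden variables restricts observational data through conditional independencies (CIs) and through further equalities, known as Verma constraints. A sufficient set of CIs can be listed in polynomial delay. Existing procedures that also find Verma constraints can spend exponential time between outputs, and they do not say which outputs add anything to the CIs. We introduce a local Markov property that captures all equality constraints of a causal graph. It consists of the CIs of the c-component local Markov property, together with constraints none of which follows from the CIs of the graph. We give an algorithm that lists this property in *polynomial delay*, using ancestral c-components to locate the Verma constraints. We also prove that deciding whether a graph has any Verma constraint is NP-complete, even for maximal ancestral graphs. Hence Verma constraints can be listed efficiently together with the CIs but, unless P = NP, not on their own.

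## 1 Introduction

Conclusions drawn from a causal graph rest on the assumptions it encodes, so the graph should first be checked against data. When all variables are observed, this means testing conditional independencies (CIs). With hidden variables, a wrong graph can pass every CI test. Consider the graph $y\to w\to d\to e$ with a hidden common cause $w\leftrightarrow e$. It requires that

$$\sum_w P(w\mid y)\,P(e\mid y,w,d)\quad\text{does not depend on } y, \tag{1}$$

and this does not follow from its CIs (Robins 1986; Verma and Pearl 1990). Such equalities are called *Verma constraints*. They are used for specification tests (Bhattacharya and Nabi 2022) and for more precise estimation (Nabi, Guo, and Liu 2026). Together with the CIs, they define the nested Markov model (Tian and Pearl 2002; Richardson et al. 2023), which captures all equality constraints on discrete observed variables (Evans 2018).

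An analyst therefore faces two questions: *does the graph impose any equality constraint beyond its CIs, and if so, which further tests are needed?* For the first, sufficient conditions for a negative answer are known, but to our knowledge the complexity was open. For the second, existing procedures search through exponentially many subgraphs even when there is almost nothing to report.

Jeong, Ejaz, Tian, and Bareinboim (2025) solved the listing problem for CIs. They index CIs by *ancestral c-components* and enumerate, in polynomial delay, those that give a non-vacuous CI. They leave Verma constraints outside their scope, noting that the algorithms for those lack polynomial delay. We show that the same ancestral c-components also reveal where the Verma constraints are.

**Summary of contributions.** Let the graph have $n$ nodes and $m$ edges, and let $s$ be the size of its largest c-component.

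1. We introduce the Verma local Markov property, or V-LMP (Def. 4). It is equivalent to the nested Markov property (Thm. 1), and none of the constraints it adds follows from the CIs (Thm. 2). This gives a graphical criterion for when CI tests suffice (Cor. 1).
2. We develop ListEQ, which lists the constraints of V-LMP with delay $O((n^2+ns^5)(n+m))$ (Thm. 3). To our knowledge, it is the first polynomial-delay algorithm covering all equality constraints.
3. We prove that detecting a Verma constraint is NP-complete (Thm. 4). It can nevertheless be done in time polynomial in $n$ and the number of CIs that Jeong et al. list (Cor. 2).

Proofs are in Appendix B.

## 2 Preliminaries

**Notation.** Small letters denote nodes and their variables, and capital letters denote sets. We write $S+v$ and $S-v$ for adding and removing a node. Each variable has finitely many states, and at least two. All distributions are strictly positive.

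**Causal graphs.** A causal graph $\mathcal G$ on $V$ has directed and bidirected edges and no directed cycle. The sets $Pa(S)$, $An(S)$ and $De(S)$ of parents, ancestors and descendants are taken in $\mathcal G$ and include $S$. The *spouses* $Sp(S)$ are the nodes with a bidirected edge to $S$. A set is *ancestral* if $An(S)=S$. We fix a topological ordering $\prec$, and $S^{\le v}$ denotes the nodes of $S$ up to $v$.

A set is *connected* if the bidirected edges inside it connect it. The *c-components* of $S$ are its maximal connected subsets, and $\mathcal C(v,S)$ is the one containing $v$.

A *sink* of $S$ is a node of $S$ with no child in $S$. A *head* of $S$ is a node of $S$ with no other descendant in $S$. Every head is a sink. The set $hd(S)$ of heads equals the set of sinks of $An(S)$, so it depends only on $An(S)$.

**Conditional independencies.** Let $\mathcal O(\mathcal G)$ be the set of distributions satisfying every CI given by d-separation. For a set $W$ with last node $x$, put

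$$\mathsf A(W)=\mathcal C(x,An(W)).$$

These sets are the *ancestral c-components* (ACs) relative to $x$. The largest is $R_x=\mathcal C(x,V^{\le x})$. The c-component local Markov property (C-LMP) attaches to each AC $C$ the statement

$$x\perp\!\!\!\perp V^{\le x}\setminus\big(Pa(C)\cup De(Sp(C)\setminus Pa(C))\big)\ \big|\ Pa(C)-x .$$

The AC is *admissible* if the set before the conditioning bar is non-empty. We use two known results.

**Fact 1** (Richardson 2003, Thm. 2; Jeong et al. 2025, Thm. 1). *The following are equivalent: (i) $P\in\mathcal O(\mathcal G)$; (ii) $P$ satisfies C-LMP; (iii) for every ancestral set $S$ with last node $x$, $P(x\mid S-x)$ depends only on $Pa(\mathcal C(x,S))$.*

**Fact 2** (Jeong et al. 2025, Prop. 1 and Thm. 3). *There are at most $n2^s$ admissible ACs. The algorithm ListCI lists each once, with its CI, in $O(n^2(n+m))$ delay.*

**Equality constraints.** A *kernel on $S$* is a positive function $q$ of all the variables with $\sum_S q=1$. Its *conditionals* are $q^v=\sum_{S^{>v}}q\,\big/\sum_{S^{\ge v}}q$ for $v\in S$, and their product is $q$. Two operations produce new kernels:

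- **(M)** For a sink $w$ of $S$, form the kernel $\sum_w q$ on $S-w$.
- **(C)** For a c-component $D$ of $S$, form the kernel $\prod_{v\in D}q^v$ on $D$.

**Definition 1 (Nested Markov Model).** A distribution $P$ lies in $\mathcal N(\mathcal G)$ if every kernel on a set $S$ obtained from $P$ by a sequence of these operations depends only on $Pa(S)$.

This is the recursive factorization of Evans and Richardson (2019, Def. 3.3), with the factors written out as in their Prop. 3.6.

**Intrinsic sets.** For a set $W$ with last node $x$, let $\mathsf K(W)$ be the largest connected set that contains $x$ and has all its sinks in $W$. It exists because $\{x\}$ qualifies and such sets are closed under union. It is a version of the intrinsic closure of Evans and Richardson (2019). A set $D$ is *intrinsic* if $\mathsf K(D)=D$.

**Definition 2 (Transition).** A *transition* is a pair $(D,w)$, where $D$ is intrinsic with last node $x$ and $w\ne x$ is a sink of $D$. It leads *into* $D\ominus w=\mathcal C(x,D-w)$. Its *lost set* is

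$$L(D,w)=Pa(D)\setminus\big(Pa(D\ominus w)+w\big).$$

**Lemma 1 (Properties of Intrinsic Sets).** *Let all sets have last node $x$, and let $D$ be intrinsic.*

- *(a) $\mathsf K$ is monotone and $\mathsf K(W)\subseteq\mathsf A(W)$. Both $\mathsf K(W)$ and $\mathsf A(W)$ are intrinsic.*
- *(b) $\mathsf K(W)=D$ whenever $W\subseteq Pa(D)$ contains the sinks of $D$. Every node of $Sp(D)\cap Pa(D)$ lies in $D$.*
- *(c) For a transition $(D,w)$, we have $D\ominus w=\mathsf K(Pa(D)-w)$, which is intrinsic.*
- *(d) If $\mathsf K(W)\subseteq D$, then repeatedly replacing $D$ by $D\ominus w$, for any sink $w\notin W$, ends at $\mathsf K(W)$.*

Each intrinsic set $D$ has a kernel $Q[D]$, which we compute in a fixed way. First sum $P$ down to $An(D)$ and apply (C) to reach $\mathsf A(D)$. Then, until $D$ is reached, apply (M) to the last sink outside $D$ and apply (C) to the c-component of $x$. For a transition, put

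$$k_{D,w}=\frac{\sum_w Q[D]}{\sum_{w,x}Q[D]} .$$

The *constraint of $(D,w)$* states that $k_{D,w}$ does not depend on $L(D,w)$.

## 3 The Verma Local Markov Property

In Sec. 3.1, we explain why visiting every transition is too slow. In Sec. 3.2, we select the transitions that are needed. In Sec. 3.3, we show that each selected transition says something the CIs do not.

### 3.1 A Naive Approach to Testing Equality Constraints

The local nested property of Richardson et al. (2023) attaches a constraint of the above form to every transition. One could visit all transitions and discard the uninformative ones.

**Example 1.** Place a bidirected clique on $k$ nodes before the graph of Eq. (1), with no edges between the two. Four CIs and Eq. (1) define the model. However, the clique has $2^k-1$ intrinsic sets, and all their transitions have empty lost sets. ∎

Skipping the transitions with empty lost sets would not solve the problem.

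**Example 2.** Take a bidirected clique on $w,y_1,\dots,y_k$, and add a last node $x\leftrightarrow w$. There are $2^k-1$ transitions with non-empty lost sets. The single CI $x\perp\!\!\!\perp\{y_1,\dots,y_k\}$ implies all their constraints. ∎

### 3.2 V-LMP: A Local Markov Property for Equality Constraints

A sink $w$ of $D$ fails to be a head when a directed path from $w$ leaves $D$ and later returns. We show that only these sinks matter.

**Definition 3 (Verma Pair and Verma C-component (VC)).** A transition $(D,w)$ is a *Verma pair* if $w$ is not a head of $D$ and $L(D,w)\neq\emptyset$. In this case, $D$ is a *Verma c-component*.

**Definition 4 (The Verma Local Markov Property (V-LMP)).** A distribution satisfies V-LMP if it satisfies the CI of every admissible AC and the constraint of every Verma pair.

**Example 3.** Let $\mathcal G^k$ consist of the paths $y\to w\to d\to e$ and $w\leftrightarrow b_1\leftrightarrow\dots\leftrightarrow b_k\leftrightarrow e$, ordered as $y,w,b_1,\dots,b_k,d,e$. Its only Verma pair is $(\{w,b_1,\dots,b_k,e\},w)$, with lost set $\{y\}$.

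For $k=0$, the constraint is Eq. (1). For $k=1$, it says that $\sum_w P(w\mid y,b_1)P(e\mid y,w,b_1,d)$ does not depend on $y$. In $\mathcal G^1$, every pair of non-adjacent nodes can be d-separated, so looking for inseparable pairs would not reveal this constraint. ∎

**Theorem 1 (Equivalence of V-LMP and the Nested Markov Property).** *For every causal graph $\mathcal G$ and topological ordering, a distribution lies in $\mathcal N(\mathcal G)$ if and only if it satisfies V-LMP.*

### 3.3 Separation of Verma Pairs from CIs

**Theorem 2 (No Verma Pair Follows from the CIs).** *For every Verma pair, some distribution in $\mathcal O(\mathcal G)$ violates its constraint.*

The two theorems together determine when CI tests suffice.

**Corollary 1 (Criterion for Verma Constraints).** *$\mathcal N(\mathcal G)=\mathcal O(\mathcal G)$ if and only if $\mathcal G$ has no Verma pair. In particular, the answer does not depend on the state spaces.*

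## 4 Listing Equality Constraints

An algorithm has *polynomial delay* if it spends polynomial time before its first output, between outputs, and after its last output (Johnson, Yannakakis, and Papadimitriou 1988). ListCI achieves this by checking that a branch of its search contains an output before entering it. For Verma pairs, even the check for the whole graph is NP-hard (Sec. 5). We instead search outward from the outputs of ListCI.

### 4.1 Finding a VC

The first lemma produces a VC from a disagreement between $\mathsf A$ and $\mathsf K$.

**Lemma 2 (Existence of a VC).** *If $W\subseteq Pa(\mathsf A(W))$ and $W\not\subseteq Pa(\mathsf K(W))$, then some VC $B$ has $An(B)=An(W)$.*

The second lemma is the main step. A VC can have arbitrarily many sinks, but it can always be rebuilt from an earlier set and at most four additional nodes.

**Lemma 3 (Locality of VCs).** *Let $D$ be a VC with last node $x$. Then one of the following holds for some set $B$ with last node $x$.*

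- *(a) $D=\mathsf K(B+u)$, where $B\subsetneq D$ is a VC and $u\in D$.*
- *(b) $D=\mathsf K(hd(B+t)\cup T)$, where $t\in T\subseteq D$ and $|T|\le4$. Here $B$ is $\{x\}$, an admissible AC, or a VC with $An(B)\subsetneq An(D)$.*

**Example 4.** In $\mathcal G^k$ with $k\ge2$, the only VC has $k+2$ sinks. Case (b) recovers it from the admissible AC $B=\{b_3,\dots,b_k,e\}$, with $t=b_1$ and $T=\{w,b_1,b_2\}$. ∎

### 4.2 Listing All VCs

For a set $B$ with last node $x$, define the $O(s^4)$ candidates

$$\mathrm{Next}(B)=\{\mathsf K(B+u):u\in R_x\}\ \cup\ \{\mathsf K(hd(B+t)\cup T):t\in T\subseteq R_x,\ |T|\le4\}.$$

**Algorithm 1: ListEQ$(\mathcal G,\prec)$**

```
1  Seen ← ∅;  Queue ← ∅
2  for each node x do Explore({x})
3  for each admissible AC B produced by ListCI(G, ≺) do
4      output the CI of B
5      Explore(B)

Explore(B):
6  Push(B)
7  while Queue is not empty do
8      remove a set D from Queue
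9      output the constraint of every Verma pair (D, w)
10     Push(D)

Push(B):
11 for each D in Next(B) that is a VC and is not in Seen do
12     add D to Seen and to Queue
```

A constraint is output as the triple $(D,w,L(D,w))$, which determines the formula for $k_{D,w}$.

**Theorem 3 (Correctness of ListEQ).** *ListEQ outputs the CI of each admissible AC and the constraint of each Verma pair exactly once, and nothing else. Its delay is $O((n^2+ns^5)(n+m))$.*

On a graph without Verma constraints, ListEQ thus requests exactly the same tests as ListCI.

## 5 Detecting Verma Constraints

We now ask whether Verma constraints can be found without listing the CIs. A causal graph is a *maximal ancestral graph* if no node is a spouse of one of its ancestors and every non-adjacent pair can be d-separated (Richardson and Spirtes 2002).

**Theorem 4 (Complexity of Detection).** *Deciding whether $\mathcal N(\mathcal G)\ne\mathcal O(\mathcal G)$ is NP-complete, even for maximal ancestral graphs. Under the exponential time hypothesis, it cannot be decided in time $2^{o(n)}$.*

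**Corollary 2 (Detection from the List of CIs).** *If $\mathcal G$ has $a$ admissible ACs, the question can be decided in time $(a+1)\,n^{O(1)}$, and hence in time $2^s n^{O(1)}$.*

The hardness also applies to every other way of writing down Verma constraints.

**Corollary 3 (Verma Constraints Cannot Be Listed Alone).** *Suppose an algorithm lists constraints, none implied by the CIs of $\mathcal G$, that together with those CIs define $\mathcal N(\mathcal G)$. Unless P = NP, its running time is not polynomial in the combined size of its input and output.*

## 6 Conclusions

V-LMP extends C-LMP to all equality constraints of a causal graph, and adds only constraints that the CIs do not imply (Thms. 1 and 2). ListEQ lists it in polynomial delay by searching outward from admissible ancestral c-components (Thm. 3). Without the CI outputs to pay for that search, even finding one Verma constraint is NP-hard (Thm. 4). These results are theoretical. We have not implemented ListEQ or optimized the exponent in its delay, and we do not treat inequality constraints.

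# Appendices

## A Background and Previous Work

**Listing.** Tian and Pearl (2002) gave the first general procedure for equality constraints. It recurses over sets closed under descendants. Richardson et al. (2023) organized the constraints by transitions between intrinsic sets, and Hu and Evans (2022) used a related structure to shorten lists of CIs. Shpitser, Richardson, and Robins (2011) enumerate all intrinsic sets, which can far outnumber the constraints (Ex. 1).

| Method | Covers Verma constraints | Adds only constraints not implied by CIs | Polynomial delay |
|---|---|---|---|
| Tian and Pearl (2002) | yes | no guarantee | no |
| Richardson et al. (2023) | yes | no guarantee | none given |
| ListCI (Jeong et al. 2025) | no | not applicable | yes |
| ListEQ | yes | yes | yes |

**Detection.** Bhattacharya, Nabi, and Shpitser (2022) decide whether a graph has no equality constraint of either kind. They also show that mb-shielded graphs have no Verma constraints, and Zhao (2025) shows this for unconfounded graphs. Shpitser and Pearl (2008) find identifiable post-intervention independencies between given variables. The parameterizations of Evans and Richardson (2014, 2019) allow the dimensions of the two models to be compared, but by sums with exponentially many terms.

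**Borrowed techniques.** The conditions $W\subseteq Pa(\mathsf A(W))$ and $W\subseteq Pa(\mathsf K(W))$ in Lemma 2 describe the parametrizing sets of Hu and Evans (2020) and their nested counterparts in Evans (2018). The perturbation of the uniform distribution in Thm. 2 follows the local analysis of Evans (2018). Thm. 1 sharpens the local-to-global theorem of Richardson et al. (2023), and we prove it in full. The reduction in Thm. 4 is modelled on paths with forbidden pairs (Gabow, Maheshwari, and Osterweil 1976).

## B Proofs

### B.1 Section 2 Proofs

**Proof of Lemma 1.** *(a)* Monotonicity is immediate. Every node of a set is an ancestor of one of its sinks, so $\mathsf K(W)\subseteq\mathsf A(W)$. For an AC $C$, this gives $C\subseteq\mathsf K(C)\subseteq\mathsf A(C)=C$.

Now let $C=\mathsf K(W)$ and $S=\mathsf K(Pa(C))\supseteq C$. A sink of $S$ lies in $Pa(C)$ and has no child in $C$. It is therefore a sink of $C$, and lies in $W$. Hence $S\subseteq C$, and

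$$C\subseteq\mathsf K(C)\subseteq\mathsf K(Pa(C))=C.$$

*(b)* By the last display, $D\subseteq\mathsf K(W)\subseteq\mathsf K(Pa(D))=D$. If $v\in Sp(D)\cap Pa(D)$, then $D+v$ is a connected subset of $Pa(D)$, so it lies in $\mathsf K(Pa(D))=D$.

*(c), (d)* Suppose $\mathsf K(W)\subseteq D$, and let $w\notin W$ be a sink of $D$. Then $w\notin\mathsf K(W)$, since it would be a sink there too. So $\mathsf K(W)\subseteq D\ominus w$. For $W=Pa(D)-w$ the reverse inclusion holds by definition, which proves (c). If $D$ has no sink outside $W$, then $D\subseteq\mathsf K(W)$, which proves (d). ∎

### B.2 Section 3 Proofs

We use one elementary property of kernels without further comment. Suppose $q=\prod_{v\in S}f_v$, where each $f_v$ is positive, does not depend on $S^{>v}$, and sums to one over $v$. Summing in reverse order then shows that $q^v=f_v$.

**Proof of Theorem 1.** ($\Rightarrow$) Let $q$ be a kernel derived from $P\in\mathcal N(\mathcal G)$, on a set $S$ with last node $x$. Apply (C) to obtain $q'$ on $C=\mathcal C(x,S)$. Then $q^x=q'/\sum_xq'$ depends only on $Pa(C)$. Taking $q=P(S)$ for ancestral $S$ gives C-LMP by Fact 1. Taking $q=\sum_wQ[D]$ gives the constraint of $(D,w)$.

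($\Leftarrow$) Let $P$ satisfy V-LMP. For $v\in S$, write $S_v=\mathcal C(v,S^{\le v})$. Call $S$ *regular* if every $S_v$ is intrinsic.

Ancestral sets are regular. Passing to a union of c-components leaves each remaining $S_v$ unchanged. Deleting a sink $w$ leaves $S_v$ unchanged or replaces it by $S_v\ominus w$. So both operations preserve regularity. By Lemma 1(d), starting from $R_x$, intrinsic sets are regular.

For intrinsic $C$ with last node $v$, put $q_C=Q[C]^v$. This is a function of $An(C)$. For regular $S$, put

$$\Pi(S)=\prod_{v\in S}q_{S_v}.$$

This is a kernel on $S$ with conditionals $q_{S_v}$, and it factors over the c-components of $S$.

If $C$ is an AC relative to $v$, Fact 1 gives $q_C=P(v\mid An(C)-v)=P(v\mid Pa(C)-v)$. For ancestral $S$, it likewise gives $P(v\mid S^{<v})=q_{S_v}$. Therefore

$$P(S)=\Pi(S)\ \text{ for ancestral } S,\qquad Q[C]=\Pi(C)\ \text{ for every AC } C. \tag{2}$$

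We prove the following for all regular $S$, by induction on the last node of $S$.

> **(H)** $\Pi(S)$ depends only on $Pa(S)$, and $\sum_w\Pi(S)=\Pi(S-w)$ for every sink $w$ of $S$.

This suffices. Starting from $P=\Pi(V)$, it shows that every derived kernel on a set $S$ equals $\Pi(S)$, and so depends only on $Pa(S)$.

Fix $x$, and assume (H) for regular subsets of $V^{<x}$. In Steps 1 and 2, all intrinsic sets have last node $x$. If $(D,w)$ is a transition and $Q[D]=\Pi(D)$, then $\sum_{w,x}Q[D]=\Pi(D-w-x)$. Hence

$$\sum_wQ[D]=k_{D,w}\,\Pi(D-w-x). \tag{3}$$

Call a transition *good* if $k_{D,w}$ depends only on $Pa(D\ominus w)$.

**Step 1. For every intrinsic $C$, $Q[C]$ equals $\Pi(C)$ and depends only on $Pa(C)$.**

We use induction on the number of transitions in the computation of $Q[C]$. If there are none, $C$ is an AC. The claim then follows from Eq. (2), the formula for $q_C$, and (H) for $C-x$.

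Otherwise, let $(D,z)$ be the last transition. The computation up to $D$ is exactly the one defining $Q[D]$, so the claim holds for $D$. Thus $k_{D,z}$ depends only on $Pa(D)-z$. Since $z\in An(C)\setminus C$, it is not a head of $D$. Either $L(D,z)$ is empty or V-LMP applies, so $(D,z)$ is good. Applying (C) to Eq. (3) gives $Q[C]=k_{D,z}\,\Pi(C-x)$. Hence $q_C=k_{D,z}$, and the claim follows.

As a result, Eq. (3) holds for all transitions, and every transition that removes a non-head is good.

**Step 2. Every transition $(D,w)$ into $C$ has $k_{D,w}=q_C$.**

We use downward induction on $C$, so assume this for all strict supersets of $C$.

*(i) Removing a head of an AC.* Let $D$ be an AC, let $w$ be a head of $D$, and put $S=An(D)$. Then $S-w$ is ancestral, so Eq. (2) gives $\sum_w\Pi(S)=\Pi(S-w)$. The common factor $\Pi(S\setminus D)$ does not depend on $w$, by (H). Cancelling it gives $\sum_wQ[D]=\Pi(D-w)$. By Eq. (3), $k_{D,w}=q_C$.

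*(ii) Exchanging two removals.* Let $E$ be intrinsic, with distinct sinks $w,z\neq x$ such that $\mathcal C(x,E-w-z)=C$. Define a transition into $C$ by

$$\tau_w=\begin{cases}(E,w)&\text{if }E\ominus w=C,\\ (E\ominus w,\,z)&\text{otherwise,}\end{cases}$$

and define $\tau_z$ symmetrically. We claim that $k_{\tau_w}=k_{\tau_z}$, provided those of $\tau_w,\tau_z$ that start at $E$ are good. By symmetry and positivity, it suffices to show

$$\sum_{w,z}Q[E]=k_{\tau_w}\,\Pi(E-w-z-x). \tag{4}$$

Suppose $\tau_w=(E,w)$. Since $z\notin Pa(C)$, the function $k_{\tau_w}$ does not depend on $z$. Summing Eq. (3) over $z$ and using (H) gives Eq. (4).

Otherwise, $E'=E\ominus w$ strictly contains $C$, so $k_{E,w}=q_{E'}$. Eq. (3) becomes

$$\sum_wQ[E]=Q[E']\;\Pi\big((E-w)\setminus E'\big).$$

The last factor does not depend on $z$, by (H). Summing over $z$ and applying Eq. (3) to $(E',z)$ gives Eq. (4).

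*(iii) Every transition $(D,w)$ into $C$ is good.* Order these transitions by increasing $|An(D)|$, breaking ties by decreasing $|D|$, and use induction. By Step 1 and (i), we may assume that $w$ is a head and $D$ is not an AC.

Let $(E,z)$ be the last transition in the computation of $Q[D]$. Then $An(E)=An(D)$, so $w$ is a head of $E$. In the notation of (ii), $\tau_z=(D,w)$. The transition $\tau_w$ comes earlier in the order: it starts either at the larger set $E$, or at $E\ominus w$, whose ancestors omit $w$. So $\tau_w$ is good, and (ii) gives $k_{D,w}=k_{\tau_w}$.

*(iv) All transitions into $C$ have the same $k$.* For intrinsic $E\supsetneq C$, we show by induction on $|E|$ that all transitions into $C$ from subsets of $E$ share one function $\kappa(E)$. At least one such transition exists by Lemma 1(d).

For a sink $w\notin C$ of $E$, let $\kappa_w=k_{E,w}$ if $E\ominus w=C$, and $\kappa_w=\kappa(E\ominus w)$ otherwise. By Lemma 1(d), every intrinsic $D\subsetneq E$ lies in some $E\ominus w$. So each function under consideration equals some $\kappa_w$.

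Take two such sinks $w,z$, and let $B=\mathcal C(x,E-w-z)$. This set is intrinsic and contains $C$. If $B\ne C$, then $\kappa_w=\kappa(B)=\kappa_z$. If $B=C$, then (ii) and (iii) give $\kappa_w=k_{\tau_w}=k_{\tau_z}=\kappa_z$. Taking $E=R_x$ proves (iv).

*(v) The common function is $q_C$.* If $C$ is not an AC, Step 1 exhibited a transition with $k=q_C$. If $C\neq R_x$ is an AC, shrink $V^{\le x}$ to $An(C)$ by deleting one sink at a time. The deletion at which the c-component of $x$ becomes $C$ is a transition covered by (i). No transition leads into $R_x$.

**Step 3. (H) holds for regular $S$ with last node $x$.**

Put $D=S_x$. Then $\Pi(S)=Q[D]\,\Pi(S\setminus D)$ depends only on $Pa(S)$. A sink $w$ of $S$ occurs only in the factor whose set contains it. If $w\notin D$, apply (H) to $S\setminus D$. If $w=x$, use $\sum_xq_D=1$. Otherwise, Eq. (3) and Step 2 give $\sum_wQ[D]=\Pi(D-w)$. ∎

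**Proof of Theorem 2.** Let $(D,w)$ be a Verma pair with last node $x$, and put $W=Pa(D)-w$. For each $v\in W$, choose a non-zero function $\phi_v$ of $v$ with $|\phi_v|\le1$ and $\sum_v\phi_v=0$. Define

$$P\propto g,\qquad g=1+\tfrac12\prod_{v\in W}\phi_v .$$

Summing $g$ over a variable in $W$ gives a constant. Summing it over any other variable only rescales it.

We first check condition (iii) of Fact 1. Let $S$ be ancestral with last node $v$. Then $P(v\mid S-v)$ is constant unless $v\in W\subseteq S$. In that case $v=x$, and the conditional is proportional to $g$. Since $w$ is not a head of $D$, we have $w\in An(W)$, so $D\subseteq S$. Thus $W\subseteq Pa(D)\subseteq Pa(\mathcal C(x,S))$. Hence $P\in\mathcal O(\mathcal G)$.

Every variable summed out in computing $Q[D]$ lies outside $Pa(D)$. In each use of (C), the conditional of $x$ is proportional to $g$ and all others are constant. So $Q[D]\propto g$, and therefore $k_{D,w}\propto g$. This function depends on every variable of the non-empty set $L(D,w)\subseteq W$. ∎

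### B.3 Section 4 Proofs

**Proof of Lemma 2.** Use Lemma 1(d) to descend from $\mathsf A(W)$ to $\mathsf K(W)$ by removing sinks outside $W$. Let $(B,z)$ be the first transition with $W\not\subseteq Pa(B\ominus z)$. Then $W\subseteq Pa(B)$ and $z\notin W$, so $L(B,z)\ne\emptyset$.

Since also $B\subseteq An(W)$, we have $An(B)=An(W)$. Thus $hd(B)=hd(W)\subseteq W$, and $z$ is not a head of $B$. ∎

**Proof of Lemma 3.** A sink has no child in its own set. This gives the following observation.

> **(∗)** If $(E,u)$ is a transition and $v\ne u$ is a sink of $E$ outside $E\ominus u$, then $v\in L(E,u)$.

Call the sinks of $D$ other than $x$ *tips*. A tip $u$ *cuts* another tip $v$ if $v\notin D\ominus u$. Equivalently, every bidirected path from $x$ to $v$ in $D$ passes through $u$.

Cutting is transitive. It is acyclic because $u$ is closer to $x$ than $v$ is. If $u$ and $u'$ both cut $v$, then whichever comes first on a path from $x$ to $v$ cuts the other. So cutting arranges the tips in a forest, whose *leaves* are the tips that cut no tip.

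For a leaf $\ell$, Lemma 1(b) gives $D=\mathsf K((D\ominus\ell)+\ell)$. Assume that case (a) fails. Then $D\ominus\ell$ is not a VC for any leaf $\ell$.

**Step 1. There are at most two leaves.**

Let $(D,w)$ be a Verma pair, and let $e\ne w$ be a head of $D$ descending from $w$. Suppose $\ell\notin\{w,e\}$ is a leaf, and put $E=D\ominus\ell$. This set contains every sink of $D$ except $\ell$. So $w$ is a sink but not a head of $E$. Since $E$ is not a VC, $L(E,w)=\emptyset$.

We have $E\ominus w\subseteq D\ominus w$. By (∗), $w$ therefore cuts no tip other than $\ell$.

Suppose $w$ does not cut $\ell$ either. The set $Z=D\setminus(D\ominus w)$ is connected, contains $w$, and avoids $\ell$, so $Z\subseteq E$. Then $L(D,w)\subseteq Pa(Z)\subseteq Pa(E)$. This gives $\emptyset\ne L(D,w)\subseteq L(E,w)$, a contradiction.

So $\ell$ is the only tip that $w$ cuts. There is thus at most one leaf outside $\{w,e\}$, and if there is one, $w$ is not a leaf.

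**Step 2. All but three tips are heads of one subset of $D$.**

Fix any leaf $\ell$, and put $E=D\ominus\ell$. Let $N$ be the set of leaves of the forest after $\ell$ is deleted. Deleting a leaf creates at most one new leaf, so $|N|\le2$. Let $M$ be the set of tips outside $N+\ell$.

Each $u\in M$ cuts a tip other than $\ell$, so $L(E,u)\ne\emptyset$ by (∗). Since $E$ is not a VC, we conclude that $M\subseteq hd(E)$.

If $M$ is empty, case (b) holds with $B=\{x\}$, $t=\ell$ and $T=N+\ell$, by Lemma 1(b).

**Step 3. Recovering $M$.**

Otherwise, choose $u\in M$ at the greatest bidirected distance from $x$ within $E$. Shortest paths to the other nodes of $M$ avoid $u$, so $M-u\subseteq E\ominus u$. The node $u$ cuts some tip $t\ne\ell$. Then $t\notin E\ominus u$, so $t\in N$. Put

$$W=(E\ominus u)+t\ \subseteq\ E-u .$$

By Lemma 1(c) and monotonicity, $\mathsf K(W)=E\ominus u$. By (∗), $t\notin Pa(\mathsf K(W))$. There are two cases.

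- *$t\notin Pa(\mathsf A(W))$.* Put $B=\mathsf A(W)$. The ancestral set $An(W)$ contains no spouse of $B$ outside $B$, and hence no descendant of such a spouse. As $t\in An(W)\setminus Pa(B)$, the AC $B$ is admissible.
- *$t\in Pa(\mathsf A(W))$.* Then $W\subseteq Pa(\mathsf A(W))$, and Lemma 2 gives a VC $B$ with $An(B)=An(W)$. Since $u$ is a head of $E$, we have $u\notin An(W)$. Thus $An(B)\subsetneq An(D)$.

In both cases $An(B+t)=An(W)$, so $hd(B+t)=hd(W)\subseteq D$. This set contains $x$ and $M-u$, because they are heads of $E$ that lie in $W$.

Take $T=N+\ell+u$. Then $hd(B+t)\cup T$ is a subset of $D$ containing all its sinks. Lemma 1(b) gives case (b). ∎

**Proof of Theorem 3.** *Correctness.* The CIs are handled by Fact 2. Only VCs enter the queue, each at most once. Push is called on every singleton, every admissible AC, and every VC that enters the queue.

Order the VCs lexicographically by $(|An(D)|,|D|)$. By Lemma 3, each VC lies in $\mathrm{Next}(B)$, where $B$ is a singleton, an admissible AC, or an earlier VC. By induction, every VC enters the queue.

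*Running time.* Heads, sinks, a c-component and a lost set can each be computed in $O(n+m)$ time. By Lemma 1(d), starting from $R_x$, computing $\mathsf K(W)$ takes $O(s(n+m))$ time. So does finding the Verma pairs of a given set. With Seen stored in a trie, one call to Push takes $O(s^5(n+m))$ time.

Every call to Push directly follows an output, except for the $n$ calls on singletons made from line 2. A period without output therefore contains at most $n+1$ calls to Push and one delay of ListCI. ∎

### B.4 Section 5 Proofs

**Proof of Theorem 4.** By Cor. 1, the question is whether a Verma pair exists. A proposed pair can be checked in polynomial time, so the problem is in NP.

*Construction.* Take a 3-CNF formula with $r\ge1$ clauses and $p$ variables. Create nodes $y,w,d,e,b$ and $f_1,\dots,f_p$. For clause $i$, create a layer $\Lambda_i$ with one node for each literal occurrence in the clause. Put $\Lambda_0=\{b\}$ and $\Lambda_{r+1}=\{e\}$. Add the following edges:

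- $y\to w\to d\to e$ and $w\leftrightarrow b$;
- all bidirected edges between consecutive layers;
- $y\to f_j$ for every $j$;
- $f_j\leftrightarrow v$ for each positive occurrence $v$ of variable $j$;
- $f_j\to v$ for each negative occurrence $v$ of variable $j$.

*A satisfying assignment gives a Verma pair.* Let $D$ consist of $w,b,e$ and one true occurrence from each clause. The other ancestors of $D$ are $y$, $d$, and those $f_j$ for which a negative occurrence was chosen. None of these has a spouse in $D$, because the chosen literals are consistent.

So $D$ is an AC relative to its last node, and is intrinsic. The node $w$ is a sink of $D$ with descendant $e\in D$. It is also the only child of $y$ in $D$, so $y\in L(D,w)$.

*A Verma pair gives a satisfying assignment.* Let $(D,u)$ be a Verma pair. Then $u$ has a spouse and starts a directed path of length at least two that ends in $D$. This forces $u=w$ and $e\in D$.

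Since $w$ has only one spouse, $D\ominus w=D-w$. Hence the non-empty set $L(D,w)$ equals $\{y\}$, and $D$ contains no $f_j$. As $D$ connects $w$ to $e$, it meets every layer.

Suppose $D$ contained both a positive and a negative occurrence of variable $j$. Then $f_j\in Sp(D)\cap Pa(D)$, so $f_j\in D$ by Lemma 1(b), a contradiction. The literals in $D$ are therefore consistent, and setting them true satisfies the formula.

*The graph is maximal ancestral.* The only nodes that can have both a spouse and a child are $w$ and the $f_j$. None is an ancestor of one of its spouses.

In such a graph, a non-adjacent pair cannot be d-separated only if it is joined by a path whose inner nodes are all colliders and ancestors of an endpoint (Richardson and Spirtes 2002, Thm. 4.2). Each inner node needs two arrowheads and a child, so it is $w$ or some $f_j$. These nodes are pairwise non-adjacent, so the path has exactly one inner node. That node would be an ancestor of one of its own parents or spouses, which is impossible.

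*Size.* The graph has at most $3r+p+5$ nodes. A $2^{o(n)}$ algorithm would solve 3-SAT in time $2^{o(r+p)}$, which the exponential time hypothesis excludes (Impagliazzo, Paturi, and Zane 2001). ∎

**Proof of Corollary 2.** Run ListEQ until it outputs a Verma pair or halts. At most $a\le n2^s$ outputs come before that point. Apply Thm. 3 and Cor. 1. ∎

**Proof of Corollary 3.** The list is empty exactly when $\mathcal N(\mathcal G)=\mathcal O(\mathcal G)$. Run the algorithm for its time bound on an empty output, and check whether it halts with no output. This would decide the problem of Thm. 4 in polynomial time. ∎

## C Frequently Asked Questions

**Q1. Is the list as short as possible?**

**Answer.** No. The constraint of a Verma pair never follows from the CIs alone, but it may follow from the CIs together with the constraints of other Verma pairs. C-LMP can likewise contain redundant CIs.

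**Q2. ListEQ stores every VC it has found. Is polynomial space enough?**

**Answer.** Yes, by reverse search (Avis and Fukuda 1996). With ties broken by $\prec$, the proof of Lemma 3 assigns to each VC a single predecessor $B$ in polynomial time. It also assigns $B$ a role: singleton, admissible AC, or VC. Search depth-first, remove duplicates within each $\mathrm{Next}(B)$, and accept a candidate only from its assigned predecessor in that role. The pair $(|An(D)|,|D|)$ increases lexicographically along the VCs of each branch, so the depth is at most $ns$. Both space and delay are then polynomial.
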